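# The Karhunen–Loève spectrum of a Gaussian sheet on a curved domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of the covariance operator of a Wiener or Ornstein–Uhlenbeck sheet restricted to a planar domain $G$ are studied. On a rectangle, counting them is a Dirichlet divisor problem. A two-term formula with a power-saving remainder is proved for domains without product structure, the second coefficient being an explicit integral over the horizontal and vertical chords of $G$. For smooth convex domains of positive curvature the third term of the logarithm of the Fredholm determinant is also found. It is a universal constant times the Lorentzian length $\oint_{\partial G}|ds\,dt|^{1/2}$ of the boundary.

## 1 Introduction

Wiener and Ornstein–Uhlenbeck sheets are standard error models in spatial regression. Their Karhunen–Loève eigenvalues govern the accuracy of series simulation, the error of kriging from noisy data and the law of the $L^2$-norm.

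These fields have covariances of the form
$$K\big((s,t),(s',t')\big)=k_1(s,s')\,k_2(t,t').$$
For the Wiener sheet, the stationary Ornstein–Uhlenbeck sheet and the zero start Ornstein–Uhlenbeck sheet, $k_1(s,s')$ equals
$$s\wedge s',\qquad \frac{e^{-\alpha|s-s'|}}{2\alpha},\qquad \frac{e^{-\alpha|s-s'|}-e^{-\alpha(s+s')}}{2\alpha},\tag{1.1}$$
respectively, where $\alpha>0$. The kernel $k_2$ has $\beta>0$ in place of $\alpha$. In the Wiener case we put $\alpha=\beta=0$.

Baran and Sikolya (2012) derived the maximum likelihood estimator of a linear trend when such a sheet is observed on a domain $G$ bounded by four monotone arcs. Up to normalization, their information matrix is the quadratic form of the inverse covariance operator on $G$. Their simulations use discs, but generate the sheet from an expansion on a surrounding square. This raises the question treated here: what is the spectrum on $G$ itself, and which features of $G$ does it detect?

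Earlier results concern product sets. Karol', Nazarov and Nikitin (2008) found the leading spectral asymptotics of tensor products of covariance operators; see also the survey of Nazarov and Petrova (2023). Battisti (2012) obtained a second term for elliptic bisingular operators on a product of closed manifolds. His coefficient, like ours, is built from regularized traces of operators in one variable. Lower order terms and remainders for tensor products were studied by Gramchev et al. (2015) and Battisti et al. (2016). These methods do not cover restriction to a curved domain.

Boundary terms of determinants on general domains go back to Kac (1954) and Widom (1960), for a fixed convolution kernel on a dilating domain. In our problem the rescaled symbol tends to $\xi^{-2}\eta^{-2}$, for which even the area term of that theory diverges.

In the present paper we prove a two-term counting formula for all the domains of Baran and Sikolya, and a three-term determinant formula for smooth convex domains of positive curvature, which include their discs. We know of no earlier result on the second or third term for a curved domain. The method adapts the principle of "not feeling the boundary" (Kac, 1966). Here a point does feel the boundary, but only along the horizontal and vertical lines through it. We therefore compare $G$ with the rectangle spanned by these two chords. All proofs are collected in the Appendix.

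## 2 Models and spectral asymptotics

Let $U$ be one of the three sheets in (1.1). Let $G\subset(0,\infty)^2$ be a compact set of area $|G|$, bounded by a rectifiable Jordan curve. Assume that its chords
$$G^t:=\{s:(s,t)\in G\},\qquad G_s:=\{t:(s,t)\in G\}$$
are intervals, possibly empty. The domains of Baran and Sikolya (2012) have these properties.

Denote by $\lambda_1\ge\lambda_2\ge\dots$ the eigenvalues of the operator $K_G$ with kernel $K$ on $L^2(G)$, and put
$$N_G(\tau):=\#\{j:\lambda_j>\tau^{-2}\},\qquad F_G(\tau):=\sum_j\frac{\tau^2\lambda_j}{1+\tau^2\lambda_j}.$$
Multiplying $U$ by $\sigma>0$ only replaces $\tau$ by $\sigma\tau$.

For an interval $I=[a,b]$ of length $\ell$, let $h$ equal $1/a$, $\alpha$ or $\alpha\coth(\alpha a)$ in the three cases of (1.1). The Fredholm determinant $\det(1+u^2k_1)$ on $L^2(I)$ is
$$\Delta_I(u)=e^{-\alpha\ell}\Big(\cosh q\ell+\frac{q^2+\alpha h}{q(\alpha+h)}\sinh q\ell\Big),\qquad q=\sqrt{\alpha^2+u^2}.\tag{2.1}$$
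Define $\kappa_1(\emptyset):=0$ and
$$\kappa_1(I):=\frac\ell\pi+\frac1\pi\int_0^\infty\Big(\frac{\log\Delta_I(u)}{u^2}-\frac{\ell}{1+u}\Big)du.\tag{2.2}$$
Define $\kappa_2$ in the same way from $k_2$, and let
$$B(G):=\int\kappa_1(G^t)\,dt+\int\kappa_2(G_s)\,ds.$$

**Theorem 2.1.** *There is a $\delta>0$ such that, as $\tau\to\infty$,*
$$N_G(\tau)=\frac{|G|}{\pi^2}\,\tau(\log\tau-1)+\frac{B(G)}{\pi}\,\tau+O(\tau^{1-\delta}).\tag{2.3}$$

**Remark 2.2.** Let $N_0(\tau)$ be the sum of the two main terms in (2.3), and let $\tau_n$ be the large root of $N_0(\tau)=n$. Inversion and partial summation give
$$\lambda_n=\tau_n^{-2}\big(1+O(\tau_n^{-\delta})\big),\qquad \sum_{j>n}\lambda_j=\frac{|G|(\log\tau_n+1)+\pi B(G)}{\pi^2\tau_n}+O(\tau_n^{-1-\delta}).$$
The sum is the mean square error of the best $n$-term linear expansion of $U$ on $G$.

The next term comes from the boundary. With $(\nu_1,\nu_2)$ the outer unit normal and $d\theta$ the element of arc length, put
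$$\Lambda(G):=\oint_{\partial G}|ds\,dt|^{1/2}=\oint_{\partial G}|\nu_1\nu_2|^{1/2}d\theta,\qquad c_0:=\frac1{\sqrt2}-\frac{2\,\Gamma(3/4)^2}{\pi^{3/2}}\approx0.16775.$$

**Theorem 2.3.** *Suppose that $G$ is convex and has a $C^2$ boundary of positive curvature. Then there is a $\delta>0$ such that, as $\tau\to\infty$,*
$$F_G(\tau)=\frac{|G|}{2\pi}\,\tau\log\tau+\frac{B(G)}2\,\tau-\frac{c_0}4\Lambda(G)\sqrt\tau+O(\tau^{1/2-\delta}),\tag{2.4}$$
$$\log\det(1+\tau^2K_G)=\frac{|G|}{\pi}\,\tau(\log\tau-1)+B(G)\,\tau-c_0\Lambda(G)\sqrt\tau+O(\tau^{1/2-\delta}).\tag{2.5}$$
*Moreover,*
$$\liminf_{\tau\to\infty}\frac{N_G(\tau)-N_0(\tau)}{\sqrt\tau}\le-\frac{c_0\Lambda(G)}{\pi\sqrt2}\le\limsup_{\tau\to\infty}\frac{N_G(\tau)-N_0(\tau)}{\sqrt\tau}.\tag{2.6}$$

**Remark 2.4.** The left side of (2.5) equals $-2\log\mathsf E\exp\big(-\frac{\tau^2}2\iint_GU^2\big)$. The quantity $\tau^{-2}F_G(\tau)$ is the integrated kriging variance when $U$ is observed on $G$ in white noise of intensity $\tau^{-2}$. The third terms are the same for all three sheets and depend neither on $\alpha,\beta$ nor on the position of $G$.

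**Remark 2.5.** By (2.6), the remainder in (2.3) is never $o(\sqrt\tau)$ on the domains of Theorem 2.3. We do not prove that the ratio in (2.6) converges, and the exponents $\delta$ have not been optimized.

## 3 Examples

**Example 3.1.** The Wiener sheet on $[0,S]\times[0,T]$ is a limiting case of our setting and provides a check on $B$. Here $\Delta_{[0,\ell]}(u)=\cosh u\ell$, so
$$\kappa_1([0,\ell])=\frac\ell\pi\Big(\log\frac{4\ell}\pi+\gamma_E\Big),$$
where $\gamma_E$ is Euler's constant. With $X=4ST\tau/\pi^2$ this gives
$$N_0(\tau)=\frac X4\big(\log X+2\gamma_E-1+2\log2\big).$$
The eigenvalues are explicit, and $N_G(\tau)$ counts the pairs of odd positive integers with product below $X$. Dirichlet's formula gives exactly this main term. By Voronoi (1903) the remainder is $O(\tau^{1/3}\log\tau)$, so by (2.6) it is of strictly smaller order than on a disc.

**Example 3.2.** A disc of radius $r$ has $\Lambda=4r\,\Gamma(3/4)^2/\sqrt\pi$. Hence $c_0\Lambda=c_1r$ with $c_1\approx0.5685$. Take the stationary sheet with $\alpha=\beta=1$ on a unit disc, as in Example 3.2 of Baran and Sikolya (2012). Then
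$$-2\log\mathsf E\exp\Big(-\frac{\tau^2}2\iint_GU^2\Big)=\tau(\log\tau-1)+B\tau-c_1\sqrt\tau+O(\tau^{1/2-\delta}),$$
where $B=2\int_{-1}^1\kappa_1(I_v)\,dv$ and $I_v$ is any interval of length $2\sqrt{1-v^2}$.

## A Appendix

### A.1 Auxiliary results

All rectangles have sides parallel to the axes. Fix a compact rectangle $\Omega\subset(0,\infty)^2$ containing $G$ in its interior. Constants depend only on $G,\Omega,\alpha,\beta$.

Until the end of Section A.2 the parameter $\tau$ is complex, with $|\tau|\ge3$ and $\vartheta:=\operatorname{Re}\tau/|\tau|>0$. We write $a\preceq b$ if $|a|\le C(\vartheta^{-1}\log|\tau|)^C\,b$.

On $I=[a,b]$ the inverse of the operator with kernel $k_1$ is
$$A_If=-f''+\alpha^2f,\qquad f'(a)=hf(a),\quad f'(b)=-\alpha f(b).$$
Its characteristic function is (2.1), and its form is $\int(f'^2+\alpha^2f^2)+hf(a)^2+\alpha f(b)^2$. The reproducing kernel Hilbert space $\mathcal H$ of $K$ on $\Omega$ is the tensor product of two such form domains. Therefore
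$$0\le\|f\|_{\mathcal H}^2-\iint_\Omega(\partial_1\partial_2f)^2\le C\Big(\sup_t\int(\partial_1f)^2ds+\sup_s\int(\partial_2f)^2dt+\sup f^2\Big).\tag{A.1}$$

For compact $D\subset\Omega$, let $T_D$ be the operator on $\mathcal H$ with form $\int_Df^2$. Put
$$g_D(x,z):=\big\langle(1+\tau^2T_D)^{-1}K(x,\cdot),K(z,\cdot)\big\rangle_{\mathcal H},\qquad x,z\in\Omega.$$
On $D\times D$ this is the kernel of $K_D(1+\tau^2K_D)^{-1}$, so
$$F_D(\tau)=\tau^2\int_Dg_D(x,x)\,dx.\tag{A.2}$$
The value of $g_D(x,x)$ at the parameter $|\tau|$ is
$$v_D(x):=\sup\Big\{f(x)^2:\|f\|_{\mathcal H}^2+|\tau|^2\int_Df^2\le1\Big\}.$$
It is bounded, and it decreases as $D$ grows. Since $|1+\tau^2\lambda|\ge\vartheta(1+|\tau|^2\lambda)$ for $\lambda\ge0$,
$$|g_D(x,z)|\le\vartheta^{-1}\sqrt{v_D(x)v_D(z)}.\tag{A.3}$$

Let $r(w;s,s')$ be the kernel of $(A_I+w)^{-1}$, and put $\tilde r(w;s):=r(w;s,s)-1/(2\sqrt w)$.

**Lemma A.1.** *Let $s$ be at distance $d>0$ from the nearer end of $I$, and let $|\arg w|\le\pi/2+|\arg\tau|$. Then*
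$$r(w;s,s')\preceq\min\{1,(\ell|w|)^{-1/2}\}\,e^{-\vartheta|w|^{1/2}|s-s'|/2},\qquad \tilde r(w;s)\preceq\frac{(\ell|w|)^{-1/2}}{1+d^2|w|}.\tag{A.4}$$
*There is a number $m_I(s)$ such that, as $W\to\infty$ along any ray of this sector,*
$$\int_0^Wr(w;s,s)\,w^{-1/2}dw=\pi m_I(s)+\tfrac12\log W+o(1).\tag{A.5}$$
*It satisfies $|m_I(s)|\le C\ell^{-1/2}(1+|\log d|)$ and $\int_Im_I=\kappa_1(I)$.*

*Proof.* Put $q=\sqrt{\alpha^2+w}$, $c_a=(q-h)/(q+h)$ and $c_b=(q-\alpha)/(q+\alpha)$. For $s\le s'$,
$$r(w;s,s')=\frac{e^{-q(s'-s)}\big(1+c_ae^{-2q(s-a)}\big)\big(1+c_be^{-2q(b-s')}\big)}{2q\,(1-c_ac_be^{-2q\ell})}.\tag{A.6}$$
In the sector we have $|c_a|,|c_b|\le1$ and $\operatorname{Re}q\ge\operatorname{Re}\sqrt w\ge\vartheta|w|^{1/2}/2$.

If $|w|\ge1/\ell$, then $(1-c_ac_be^{-2q\ell})^{-1}\preceq\ell^{-1/2}$ and $q^{-1}-w^{-1/2}\preceq|w|^{-3/2}$, which gives (A.4). If $|w|\le1/\ell$, then $\ell^2|w|\le C$, and (A.4) follows from $|r|\le2\vartheta^{-1}\max k_1$. This last bound comes from Mercer's expansion and the inequality $|\lambda+w|\ge\vartheta\lambda/2$.

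The second estimate in (A.4) and Cauchy's theorem give (A.5). Integrating (A.4) along the positive axis gives the bound on $m_I$. Finally, $\int_Ir(w;s,s)\,ds=\frac d{dw}\log\Delta_I(\sqrt w)$. Integrating (A.5) over $I$, and then by parts in $w$, yields (2.2). $\square$

Now let $R=I_1\times I_2\subset\Omega$ have sides $\ell_1,\ell_2$. From here on $\ell:=\ell_1\ell_2$. For $x=(s_0,t_0)\in R$, let $d_1,d_2$ be the distances from $s_0,t_0$ to the nearer ends of $I_1,I_2$. Write $r_i,\tilde r_i$ for the kernels on $I_i$, and $\hat z=(\hat s,\hat t)$ for the point of $R$ nearest to $z$. Put
$$M(x):=\frac\tau2\Big(\frac{\log\tau}\pi+m_{I_1}(s_0)+m_{I_2}(t_0)\Big),\qquad \mathcal I(f_1,f_2):=\frac1{2\pi i}\int_{\mathbb R}f_1(-i\tau y)f_2(-i\tau/y)\frac{dy}y,$$
$$L:=(4\vartheta^{-1}\log|\tau|)^2,\qquad X(x):=\{z\in\Omega:|\tau|\,|\hat s-s_0|\,|\hat t-t_0|\le L\}.$$

**Lemma A.2.** *For $x\in R$ and $z\in\Omega$,*
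$$g_R(x,z)\preceq|\tau|^{-1}\ell^{-1/2}\exp\Big(-\vartheta\sqrt{|\tau|\,|\hat s-s_0|\,|\hat t-t_0|}\Big).\tag{A.7}$$
*For interior $x$,*
$$\tau^2g_R(x,x)-M(x)=\tau^2\mathcal I(\tilde r_1,\tilde r_2)\preceq\frac{\ell^{-1/2}}{d_1d_2}.\tag{A.8}$$
*For $x\in R$, $x'\in\Omega$ and compact $D\subset\Omega$, up to an error $\preceq|\tau|^{-3}\ell^{-1/2}$,*
$$(g_D-g_R)(x,x')=\tau^2\int_{X(x)}(\mathbf 1_R-\mathbf 1_D)(z)\,g_R(x,z)\,g_D(z,x')\,dz.\tag{A.9}$$

*Proof.* For $a,b>0$, taking the residue at $y=i\tau/b$ gives
$$\mathcal I\big((a+w)^{-1},(b+w)^{-1}\big)=(ab+\tau^2)^{-1}.\tag{A.10}$$
On $R\times R$ the function $g_R$ is the kernel of $(A_{I_1}\otimes A_{I_2}+\tau^2)^{-1}$, and so equals $\mathcal I(r_1,r_2)$. For $z\in R$, (A.7) now follows from (A.4) and the arithmetic–geometric mean inequality. For other $z$, (1.1) shows that $K(\cdot,z)=c(z)K(\cdot,\hat z)$ on $R$ with $0<c(z)\le1$. Hence $g_R(x,z)=c(z)g_R(x,\hat z)$.

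To prove (A.8), put $r^0=1/(2\sqrt w)$ and use
$$r_1r_2-\tilde r_1\tilde r_2=r_1r^0+r^0r_2-r^0r^0.$$
Restrict $\mathcal I$ to $1/Y\le|y|\le Y$. We have $\sqrt{-i\tau y}\sqrt{-i\tau/y}=-i\tau\operatorname{sgn}y$. Thus $\mathcal I(r_1,r^0)$ is $(4\pi\tau)^{-1}$ times the sum of the outward integrals of $r_1w^{-1/2}$ along the two rays through $\pm i\tau$. By (A.5) it equals
$$\frac{m_{I_1}(s_0)}{2\tau}+\frac{\log(\tau Y)}{4\pi\tau}+o(1).$$
The term $\mathcal I(r^0,r_2)$ is symmetric, and $\mathcal I(r^0,r^0)=(\log Y)/(2\pi\tau)$. Letting $Y\to\infty$ proves the identity in (A.8). The bound follows from (A.4) and
$$\int_0^\infty\frac{dy}{y(1+\eta y)(1+\eta/y)}\le\frac1\eta,\qquad\eta=|\tau|d_1d_2.$$

With $\Omega$ in place of $X(x)$, formula (A.9) is the resolvent identity. The part outside $X(x)$ is estimated by (A.3) and (A.7). $\square$

### A.2 Proof of Theorem 2.1

First let $D\subset\Omega$ be a union of grid squares of side $\varepsilon\le1$, all of whose rows and columns are rectangles. For $x$ inside one of the squares, let $R$ be the product of the two chords of $D$ through $x$. Let $e_1,e_2$ be the distances from $x$ to the nearest vertical and horizontal grid lines.

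The sets $D$ and $R$ agree on the row and the column of $x$. If $|\tau|e_1e_2>L$, the integral in (A.9) therefore vanishes, and (A.8) applies. Otherwise we bound $M(x)$ by Lemma A.1, and $g_D(x,x)$ by (A.3) and by (A.7) for the square containing $x$. In both cases
$$\tau^2g_D(x,x)-M(x)\preceq\varepsilon^{-1}\min\{|\tau|,(e_1e_2)^{-1}\}\,(1+|\log e_1e_2|).$$
Integrating over the $O(\varepsilon^{-2})$ squares gives
$$F_D(\tau)-\frac{|D|}{2\pi}\tau\log\tau-\frac{B(D)}2\tau\preceq\varepsilon^{-3}.\tag{A.11}$$

We pass to the counting function by the inequality of Pleijel (1963). For $0<\theta<\pi/4$, $\phi_0=\pi/2-\theta$ and $\tau_0=Te^{i\phi_0}$, it reads
$$\Big|N_D\big(T\sqrt{\cos2\theta}\big)-\frac1\pi\int_{-\phi_0}^{\phi_0}F_D(Te^{i\phi})\,d\phi\Big|\le2\sin(2\theta)\,|F_D(\tau_0)|.$$
Indeed, the $j$th eigenvalue contributes $\psi_j/\pi$ to the integral term, where $\psi_j=\arg(\lambda_j^{-1}+\tau_0^2)$. One then sums the inequality
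$$\big|(\psi_j-\sin\psi_j\cos\psi_j)/\pi-\mathbf 1_{\{\psi_j>\pi/2\}}\big|\le\sin^2\psi_j$$
and uses $|\sum_je^{-i\psi_j}\sin\psi_j|=\sin(2\theta)|F_D(\tau_0)|$.

Insert (A.11) with $\varepsilon=T^{-1/6}$ and $\theta=T^{-c}$. The main terms integrate to those of (2.3), and the total error is
$$O\big(\theta T\log T+\theta^{-C}T^{1/2}\log^CT\big).$$
For small $c>0$ this proves (2.3) for $D$ at $\tau=T\sqrt{\cos2\theta}$, uniformly in $D$.

Now let $G^-$ be the union of the grid squares contained in $G$, and $G^+$ the union of those meeting $G$. Their rows and columns are rectangles. For $G^-$ this holds because chords are intervals. For $G^+$ it holds because $G$ meets each closed horizontal or vertical strip in a connected set. Moreover, $|G^+\setminus G^-|=O(\varepsilon)$ and $N_{G^-}\le N_G\le N_{G^+}$.

It remains to compare the coefficients $B$. For intervals $I\subset I'$, Fischer's determinant inequality and (2.1) give
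$$0\le\log\Delta_{I'}(u)-\log\Delta_I(u)\le C|I'\setminus I|u^2,\qquad\big|\log\Delta_I(u)-|I|u\big|\le C\log(2+u).$$
Splitting (2.2) at $u=|I'\setminus I|^{-1/2}$ yields $|\kappa_i(I')-\kappa_i(I)|\le C|I'\setminus I|^{1/3}$. By Jensen's inequality, $B(G^\pm)-B(G)=O(\varepsilon^{1/3})$, which completes the proof. $\square$

### A.3 Proof of Theorem 2.3

Here $\tau>0$, so $\vartheta=1$. For $x=(s_0,t_0)$ in the interior of $G$, take $R=G^{t_0}\times G_{s_0}$. Its sides are the chord lengths $\ell_1=\ell_1(t_0)$ and $\ell_2=\ell_2(s_0)$, and $\ell=\ell(x)$ is their product. Put
$$e(x):=\tau^2g_G(x,x)-M(x).$$
The integral of $M$ over $G$ gives the first two terms of (2.4). By (A.2), we have to evaluate $\int_Ge$.

**Step 1. Geometry and variance bounds.** By Blaschke's rolling theorem, $G$ has inner and outer tangent discs of fixed radii at every boundary point. Hence $\ell_i\asymp|\nu_i|$ on $\partial G$. Along $\partial G$ we thus have $|dt/ds|\asymp\ell_1/\ell_2$, and the functions $\ell_i^2$ are Lipschitz.

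Let $\rho=\operatorname{dist}(x,\partial G)$. Using the tangent at the near end of a chord, we get
$$\rho\le d_i,\qquad\rho\le C\ell_id_i.\tag{A.12}$$
For $\rho$ below a small constant, let $\nu$ be the normal at the nearest boundary point and put $\mu:=|\nu_1\nu_2|$. The inner disc gives $\ell_i\ge c|\nu_i|$, so $\ell\ge c\mu$.

We need three bounds on $v_G$:
$$v_G(z)\preceq\tau^{-1}\ell(z)^{-1/2}\quad(z\in G),\qquad v_G(z)\preceq\tau^{-1/2}+\operatorname{dist}(z,G)\quad(z\in\Omega),\tag{A.13}$$
$$v_G(s,t)\le4\big(v_G(x)+v_G(s,t_0)+v_G(s_0,t)+|s-s_0||t-t_0|\big).\tag{A.14}$$
By convexity, each $z\in G$ is a corner of a rectangle in $G$ whose sides are a quarter of the chords through $z$. So (A.7) gives the first bound. The second follows by applying the first at depth $\tau^{-1/2}$, since $|f(z)-f(z')|^2\le C|z-z'|\,\|f\|_{\mathcal H}^2$. The third follows by estimating a rectangular increment of $f$ with (A.1). If $(s,t)\in R$, the three points on the right of (A.14) lie in $G$.

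**Step 2. Reduction to a boundary layer.** We claim that
$$e(x)\preceq\tau\ell^{-1/2}(1+|\log\rho|)\ \text{ always},\qquad e(x)\preceq\ell^{-1}\rho^{-2}\ \text{ if }\tau\rho^2\ge4L.\tag{A.15}$$
The first estimate follows from (A.13) and Lemma A.1.

For the second, let $z=(s,t)\in(G\triangle R)\cap X(x)$. The rectangle centred at $x$ with half-sides $d_1/2,d_2/2$ lies in $G\cap R$. Hence
$$|\hat t-t_0|\ge d_2/2\quad\text{or}\quad|\hat s-s_0|\ge d_1/2.\tag{A.16}$$
The two cases are symmetric, so consider the first. Then $|\hat s-s_0|\le b:=2L/(\tau d_2)\le d_1/2$. It follows that $s=\hat s$ and $t\in G_s\triangle G_{s_0}$. Concavity gives $\ell_2(s)\ge\ell_2(s_0)/2$.

Using (A.13) if $z\in G$, and also (A.14) if $z\in R$, we obtain $v_G(z)\preceq\tau^{-1}(\ell\,\ell_1(t))^{-1/2}$. The slope estimate of Step 1 gives
$$\int_{G_s\triangle G_{s_0}}\ell_1(t)^{-1/4}dt\le C|s-s_0|/\ell_2.$$
By (A.3), (A.7) and (A.9), these points contribute to $\tau^2(g_G-g_R)(x,x)$ an amount
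$$\preceq\frac{\tau^2b^2}{\ell\,\ell_2}\preceq\frac1{\ell\,\ell_2d_2^2}\preceq\frac1{\ell\rho^2},$$
where (A.12) was used last. Together with (A.8) this proves (A.15).

Points at a fixed distance from $\partial G$ contribute $\preceq1$ to $\int_Ge$. Near $\partial G$, integrate (A.15) along a normal, splitting at $\rho=2(L/\tau)^{1/2}\mu^{-1/4}$. The result is $\preceq\tau^{1/2}\mu^{-3/4}$. The function $\mu$ vanishes at only four boundary points, each time to first order. Consequently the normals with $\mu<\tau^{-\delta}$ contribute $\preceq\tau^{1/2-\delta/4}$. On the other normals, the ranges $\rho<\tau^{-1/2-\delta}$ and $\rho>\tau^{-1/2+\delta}$ contribute $\preceq\tau^{1/2-\delta}$. Thus
$$\int_{G\setminus\mathcal S}|e|\preceq\tau^{1/2-\delta/4},\qquad\mathcal S:=\{\mu\ge\tau^{-\delta},\ \tau^{-1/2-\delta}\le\rho\le\tau^{-1/2+\delta}\}.\tag{A.17}$$

In Steps 3–5 we fix $x\in\mathcal S$. Put $\gamma=1/25$ and
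$$\varepsilon_1=\tau^{-1/2-3\gamma},\qquad\varepsilon_2=\tau^{-1/2-\gamma},\qquad\varepsilon_3=\tau^{-1/2+4\gamma}.$$
We write $O^*(b)$ for $O(\tau^{C\delta}b)$, with $C$ independent of $\delta$, and take $\delta$ much smaller than $\gamma$. We have $\ell_i\ge c\tau^{-\delta}$, and the same holds for the chords through all points of $G$ within $2\varepsilon_3$ of $x$. Also $d_i|\nu_i|=\rho+O(d_i^2)$, so
$$n:=\sqrt{\tau d_1d_2}=\rho\sqrt{\tau/\mu}\,\big(1+O^*(\tau^{-1/2})\big).\tag{A.18}$$
We treat $\nu_1,\nu_2<0$. The estimates used are invariant under reflections, so the other three arcs are handled identically.

The near ends of the two chords are $(s_0-d_1,t_0)$ and $(s_0,t_0-d_2)$. Let $P$ be the half-plane containing $x$ and bounded by the line through these points. Let $Q$ be the quadrant $\{s\ge s_0-d_1,\ t\ge t_0-d_2\}$.

**Step 3. Smoothing.** Put $H=g_G-g_R$. We show that
$$H(x',x'')=H(x,x)+O^*(\tau^{-1-\gamma})\qquad\text{if }|x'-x|,\,|x''-x|\le\varepsilon_2.\tag{A.19}$$
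As $H$ is symmetric, it suffices to estimate $H(x',x'')-H(x,x'')$. By (A.9), up to a negligible error this is an integral over $Z=(G\triangle R)\cap(X(x)\cup X(x'))$.

We first locate $Z$. Suppose $z=(s,t)\in Z\setminus Q$, say $s<s_0-d_1$. Then $z\in G$ and $\hat t-t_0=O^*(\tau^{-1/2})$. The tangent at $(s_0-d_1,t_0)$ gives $0<s_0-d_1-s\le C\tau^\delta(t-t_0)$. Hence $t=\hat t$ and $|z-x|=O^*(\tau^{-1/2})$.

Suppose next that $z\in Z\cap Q$, and that, say, the first case of (A.16) holds. Then $s=\hat s=s_0+O^*(\tau^{-1/2})$ and $t\in G_s\triangle G_{s_0}$. So $z$ is within $O^*(\tau^{-1/2})$ of an end of the vertical chord through $x$. At the far end, the definition of $X$ forces $s$ to be within $O^*(\tau^{-1})$ of the abscissa of $x$ or $x'$.

Thus $Z=Z_1\cup Z_2$. Here $Z_1$ lies within $O^*(\tau^{-1/2})$ of $x$, while $Z_2$ has area $O^*(\tau^{-3/2})$ and lies within $O^*(\tau^{-1/2})$ of $G$. By (A.3), (A.13) and (A.14), $g_G(z,x'')$ is $O^*(\tau^{-1})$ on $Z_1$ and $O^*(\tau^{-3/4})$ on $Z_2$. With (A.7), the contribution of $Z_2$ is $O^*(\tau^{-5/4})$.

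On $Z_1$ we use the continuity of $g_R$. For imaginary $w$,
$$|\partial_sr_1(w;s,s')|\le C\ell_1^{-1}e^{-|w|^{1/2}|s-s'|/2}.$$
This follows from (A.6) when $|w|\ge1$, and from the operator identity $r_1=k_1-wk_1r_1$ otherwise. Inserting it into $\mathcal I(r_1,r_2)$ shows that the derivative of $g_R$ in $s$ is $O^*(\tau^{-1}|s-s'|^{-1})$. The same holds in $t$. Together with (A.7),
$$g_R(x',z)-g_R(x,z)=O^*\Big(\tau^{-1}\min\Big\{1,\frac{\varepsilon_2}{|\hat s-s_0|}+\frac{\varepsilon_2}{|\hat t-t_0|}\Big\}\Big).$$
The integral of this bound over $Z_1$ is $O^*(\tau^{-2-\gamma})$, which proves (A.19).

**Step 4. Passage to the half-plane and the quadrant.** Let $\psi$ be a smooth probability density supported within $\varepsilon_2$ of $x$, with $\|\nabla\psi\|_2\le C\varepsilon_2^{-2}$. For $D\in\{G,R\}$ put
$$S_D:=\iint\psi(z)g_D(z,z')\psi(z')\,dz\,dz'=\sup\Big\{\Big(\int\psi f\Big)^2:\|f\|_{\mathcal H}^2+\tau^2\int_Df^2\le1\Big\}.$$
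For $D\in\{P,Q\}$, let $S_D$ be the same supremum under the constraint
$$\mathcal E_D(f):=\int_D\big((\partial_1\partial_2f)^2+\tau^2f^2\big)\le1.$$

Let $(D,D')$ be one of $(G,P)$, $(P,G)$, $(R,Q)$, $(Q,R)$, and let $f$ be admissible for $S_D$. In every case $\mathcal E_D(f)\le1$, by (A.1). Put $f_1(z)=\int\phi(u)f(z+u)\,du$, where $\phi$ is a smooth probability density on $[\varepsilon_1,2\varepsilon_1]^2$ with $\|\nabla\phi\|_1\le C/\varepsilon_1$.

Let $V$ be the disc of radius $\varepsilon_3$ about $x$. Within $2\varepsilon_3$ of $x$, the boundaries of $D$ and $D'$ differ by $O(\varepsilon_3^2)=o(\varepsilon_1)$. Hence $f_1$ is well defined and smooth on $D'\cap V$, with
$$\mathcal E_{D'\cap V}(f_1)\le1,\qquad\|\nabla f_1\|_{L^2(D'\cap V)}\le\frac C{\tau\varepsilon_1}.$$
Multiply $f_1$ by a standard cut-off supported in $V$ and equal to one within $\varepsilon_3/2$ of $x$. The product $f_2$ satisfies
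$$\mathcal E_{D'}(f_2)^{1/2}\le1+\frac C{\tau\varepsilon_1\varepsilon_3}=1+C\tau^{-\gamma},\qquad\Big|\int\psi(f_2-f)\Big|\le\frac{C\varepsilon_1}{\tau\varepsilon_2^2}=C\tau^{-1/2-\gamma}.$$

If $D'$ is $G$ or $R$, we must still extend $f_2$ to $\Omega$. Set
$$f_3(s,t):=\int_s^\infty\!\!\int_t^\infty\mathbf 1_{D'}\,\partial_1\partial_2f_2.$$
Near $V$ the outer normals of the convex set $D'$ have nonpositive components. So for $z\in D'$, the quadrant $z+[0,\infty)^2$ meets $V$ only inside $D'$. Therefore $f_3=f_2$ on $D'$. By (A.1) and the Cauchy–Schwarz inequality,
$$\|f_3\|_{\mathcal H}^2\le(1+C\varepsilon_3)\int_{D'}(\partial_1\partial_2f_2)^2.$$

In all four cases we conclude that $S_D^{1/2}\le(1+C\tau^{-\gamma})S_{D'}^{1/2}+C\tau^{-1/2-\gamma}$. Since $S_G$ and $S_R$ are $O^*(\tau^{-1})$, this and (A.19) give
$$H(x,x)=S_P-S_Q+O^*(\tau^{-1-\gamma}).\tag{A.20}$$

**Step 5. The model kernels.** Take $n(s-s_0)/d_1$ and $n(t-t_0)/d_2$ as new coordinates, again called $s,t$. Then $P=\{s+t\ge-n\}$ and $Q=\{s,t\ge-n\}$. The form $\mathcal E$ becomes $\tau$ times the form with $\tau=1$, and $\psi$ becomes a density supported within $O^*(\tau^{-\gamma})$ of the origin. Fourier integrals below are understood as distributions.

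Let $g^0$ have Fourier transform $(\xi^2\eta^2+1)^{-1}$. By partial inversion, and by (A.10) with $\tau=1$,
$$g^0(s,t)=\frac1\pi\int_{\mathbb R}e^{2ips-|t|/(2|p|)}\frac{dp}{4|p|}=\mathcal I\Big(\frac{e^{-|s|\sqrt w}}{2\sqrt w},\frac{e^{-|t|\sqrt w}}{2\sqrt w}\Big).\tag{A.21}$$
Even reflection in the sides of $Q$ preserves finiteness of the energy, as one sees by approximating with the shifted averages of Step 4. The Green function of $Q$ is therefore
$$g^0(s-s',t-t')+g^0(s-s',2n+t+t')+g^0(2n+s+s',t-t')+g^0(2n+s+s',2n+t+t').$$

On $P$ put $u=n+s+t$ and take the Fourier transform in $s-t$. The Green function is
$$\frac1\pi\int_{\mathbb R}e^{ip(s-t-s'+t')}\,\mathcal G_p(u,u')\,dp.$$
Here $\mathcal G_p$ inverts $(\partial_u^2+p^2)^2+1$ on $(0,\infty)$, under the natural conditions that $(\partial_u^2+p^2)f$ and its derivative vanish at $0$.

Write $\omega=\omega_1+i\omega_2=\sqrt{i-p^2}$, so that $2\omega_1\omega_2=1$ and $2\omega_1^2=\sqrt{p^4+1}-p^2$. Using $(\partial_u^2+p^2)e^{\pm\omega u}=ie^{\pm\omega u}$, one checks that
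$$\mathcal G_p(u,u')=-\operatorname{Im}\frac{e^{-\omega|u-u'|}}{2\omega}+\operatorname{Im}\frac{e^{-\omega(u+u')}}{2\omega}+\frac{\operatorname{Re}e^{-\omega u}\operatorname{Re}e^{-\omega u'}}{\omega_2}.$$
The first term is the whole-line kernel and produces $g^0(s-s',t-t')$. The other two add up to
$$J_p(u,u')=\omega_1e^{-\omega_1(u+u')}\cos\omega_2(u-u')+\omega_1^2\operatorname{Re}\frac{e^{-\omega(u+u')}}\omega.$$
Hence $\tau(S_P-S_Q)$ is the $\psi\otimes\psi$-average of $\pi^{-1}\int_{\mathbb R}\Theta_p\,dp-g^0(2n+s+s',2n+t+t')$, where
$$\Theta_p=e^{ip(s-t-s'+t')}J_p(u,u')-\frac{e^{2ip(s-s')-(2n+t+t')/(2|p|)}+e^{-2ip(t-t')-(2n+s+s')/(2|p|)}}{4|p|}.$$

For $|p|\ge1$ we have $\omega_1=(2|p|)^{-1}+O(|p|^{-5})$ and $\omega_2=|p|+O(|p|^{-3})$. Moreover,
$$2e^{ip(s-t-s'+t')}\cos p(u-u')=e^{2ip(s-s')}+e^{-2ip(t-t')}.$$
The terms of order $1/|p|$ therefore cancel, and $\Theta_p=O^*(p^{-2})$. The gradient of $\Theta_p$ in $(s,t,s',t')$ is $O(1+n^{-2})=O^*(1)$, uniformly in $p$.

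Setting all four variables to zero thus changes $\int\Theta_p\,dp$ by $O^*\big(\int\min\{\tau^{-\gamma},p^{-2}\}\,dp\big)=O^*(\tau^{-\gamma/2})$. By (A.21), the gradient of $g^0$ near $(2n,2n)$ is $O(1/n)$. We obtain
$$\tau(S_P-S_Q)=\Phi(n)-g^0(2n,2n)+O^*(\tau^{-\gamma/2}),\tag{A.22}$$
$$\Phi(n):=\frac2\pi\int_0^\infty\Big(\omega_1e^{-2\omega_1n}+\omega_1^2\operatorname{Re}\frac{e^{-2\omega n}}\omega-\frac{e^{-n/p}}{2p}\Big)dp.\tag{A.23}$$

The term $g^0(2n,2n)$ cancels against (A.8). Indeed, for $\tau^{-1/2}\le|y|\le\tau^{1/2}$ both spectral parameters in $\mathcal I(\tilde r_1,\tilde r_2)$ have modulus at least $\tau^{1/2}$. There (A.6) gives $2\sqrt w\,\tilde r_i=e^{-2d_i\sqrt w}+O(\tau^{-1/4})$. By (A.4), the remaining $y$ contribute $O^*(\tau^{-3/2})$, and the same holds for the approximating integrand. Rescaling $y$ by $d_2/d_1$ and using (A.21), we find
$$\tau\,\mathcal I(\tilde r_1,\tilde r_2)=g^0(2n,2n)+O^*(\tau^{-1/4}).$$
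Combining this with (A.8), (A.20) and (A.22) gives
$$e(x)=\tau\Phi(n)+O^*(\tau^{1-\gamma/2}),\qquad x\in\mathcal S.\tag{A.24}$$

**Step 6. Integration.** Let $|c|\le1/2$. Multiply the absolute value of the integrand in (A.23) by $n^c$ and integrate over $n>0$. The result is $O(1+p^c)$ for $p\le1$ and $O(p^{c-2})$ for $p\ge1$. Hence
$$\int_0^\infty(n^{1/2}+n^{-1/2})|\Phi(n)|\,dn<\infty,$$
and Fubini's theorem applies to $\int\Phi$. Since $\omega_1\asymp(1+p)^{-1}$, differentiation also gives $|\Phi'(n)|\le C/n$.

The layer $\mathcal S$ has area $O^*(\tau^{-1/2})$, and on it $dx=(1+O(\rho))\,d\rho\,d\theta$. By (A.18) we may replace $n$ by $\rho\sqrt{\tau/\mu}$ in (A.24). On each normal this variable covers $[\tau^{-\delta/2},\tau^\delta]$. For sufficiently small $\delta$, (A.17) and (A.24) now give
$$\int_Ge=\sqrt\tau\oint_{\partial G}\sqrt\mu\,d\theta\int_0^\infty\Phi(n)\,dn+O(\tau^{1/2-\delta/5}).$$

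The first and third terms in (A.23) both have $n$-integral $1/2$. Therefore
$$\int_0^\infty\Phi=\frac1\pi\int_0^\infty\omega_1^2\operatorname{Re}\omega^{-2}\,dp=-\frac1{2\pi}\int_0^\infty\Big(\frac{p^2}{\sqrt{1+p^4}}-\frac{p^4}{1+p^4}\Big)dp=-\frac{c_0}4.$$
The last equality uses the beta integrals
$$\int_0^\infty\frac{dp}{1+p^4}=\frac\pi{2\sqrt2},\qquad\int_0^\infty\Big(1-\frac{p^2}{\sqrt{1+p^4}}\Big)dp=\frac{\Gamma(3/4)^2}{\sqrt\pi}.$$
After renaming $\delta$, this proves (2.4). Formula (2.5) follows by integrating $\frac d{d\tau}\log\det(1+\tau^2K_G)=2F_G(\tau)/\tau$.

Finally,
$$F_G(\tau)=\int_0^\infty\frac{2\tau^2u}{(u^2+\tau^2)^2}\,N_G(u)\,du.$$
This positive transform maps $N_0$ to the first two terms of (2.4), and $\sqrt u$ to $\pi\sqrt\tau/(2\sqrt2)$. A bounded range of $u$ contributes $o(1)$. The failure of either inequality in (2.6) would thus contradict (2.4). $\square$
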